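\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE Incremental Learning without Spectral Gaps: The Optimal\\ Initialization Shape for Gradient Flow on Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gradient flow (GF) on symmetric matrix factorization, started from a small initialization, visits the best rank-$k$ approximations of its target one after another. The known guarantees need distinct singular values, and they allow only an initialization scale that is exponentially small in the inverse gap. We determine what it costs to remove this hypothesis. We let the target be perturbed within the error tolerance, and show that without some relaxation the hypothesis cannot be removed. A single random initialization then works regardless of the gaps, provided that its eigenvalues $d_1\geq d_2\geq\cdots$ decay fast enough. At tolerance $\eps$ and vanishing scale, the worst-case probability of skipping a rank is $\min\{1,\eps^{-1}\sum_k\sqrt{d_{k+1}/d_k}\}$, up to absolute constants. Among all distributions of small initializations, the least time in which GF can pass through all $n$ ranks of an unknown target $Y\succeq I_n$ is $(1+o(1))\,n\log n$. The hardest targets have tiny nonzero gaps, tuned to cancel those of the initialization.
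\end{abstract}

\section{Introduction}
What makes a factorized model learn one component at a time? The usual answer is the spectrum of the target. Each component grows exponentially at a rate set by its singular value, and a small initialization gives different rates enough time to separate. This mechanism was first worked out for initializations aligned with the target~\cite{saxe,gidel}, and later for generic ones~\cite{li,jiang,jin}.

Min and Vidal~\cite{mv} made it quantitative for GF on symmetric matrix factorization. They write the initialization as a \emph{scale} $\alpha$ times a \emph{shape}, and obtain from the closed-form solution explicit intervals on which the model is $\eps$-close to each best rank-$k$ approximation. Their theorem needs $\log(1/\alpha)$ of order $\log(M/\eps)/\Delta$, where $\Delta$ is the smallest relative gap of the target and $M$ measures how ill-conditioned the shape is. Jiang, Chen and Ding~\cite{jiang} have a comparable dependence on $\Delta$ for gradient descent. When the spectrum becomes dense and the initialization is isotropic, the stages merge into a continuous process~\cite{martin}. One can force an order on the components by changing the loss~\cite{rippel,bao}, but we know of no gap-free guarantee for the unmodified flow.

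In this paper, we show that the shape can supply the gaps that the target lacks, and we find how much ill-conditioning this takes. The exponent of $\eps$ in~\cite{mv} turns out to be optimal over all shapes, so their conclusion as stated cannot be made gap-free. Once a backward error of size $\eps$ is allowed, a randomly oriented shape with geometrically decaying eigenvalues works for arbitrary spectra. Our lower bounds match this construction in two ways. First, a shape that produces $r$ stages with failure probability $\delta$ needs condition number $\Theta(r/(\eps\delta))^{2(r-1)}$. Second, no distribution of initializations improves its training time by a constant factor.

The idea of trading a gap for an accuracy parameter comes from randomized subspace iteration~\cite{hmt,musco}. Our deterministic estimates adapt the theory of graded matrices~\cite{barlow,demmel}. The sharp probabilities come from rotating the initialization in coordinate planes.

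Section~\ref{sec_prelim} recalls the closed-form solution and defines what it means to learn a rank. Section~\ref{sec_main} proves the upper and lower bounds, and Section~\ref{sec_conc} concludes.

\emph{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\cond(B)=\|B\|\|B^{-1}\|$. Eigenvalues are listed in non-increasing order, and those with index above the dimension are zero. We write $B_{[k]}$ for the leading $k\times k$ block of $B$, and $v_{\leq k},v_{>k}$ for the two parts of a vector. The letter $c$ denotes positive absolute constants.

\section{Preliminaries: Gradient Flow and Its Stages}\label{sec_prelim}
Let $Y\succeq0$ be an $n\times n$ target, $n\geq2$. Under GF on $\frac14\|Y-UU^\top\|_F^2$, the model $W=UU^\top$ obeys
\begin{equation}
\dot W=YW+WY-2W^2,\qquad W(0)=W_0\succeq0.\label{eq_flow}
\end{equation}
We work in an eigenbasis of the target, so $Y=\Sigma=\diag\{\sigma_i\}$ with $\sigma_1\geq\dots\geq\sigma_n$. Its gaps are $\Delta_k=\sigma_k-\sigma_{k+1}$ for $0<k<n$, and we set $\Delta_0=\Delta_n=\infty$. Write
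\[
W_0=ODO^\top,\quad D=\diag\{d_i\},\quad d_1\geq\dots\geq d_n\geq0,
\]
with $O$ orthogonal, and let $r$ be the rank of $W_0$. The scale is $\alpha=d_1$. The shape is given by the \emph{orientation} $O$ and the \emph{ratios}
\[
\rho_k=\sqrt{d_{k+1}/d_k},\qquad 1\leq k\leq r,
\]
so that $\rho_r=0$. We call $W_0$ \emph{uniformly oriented} if $O$ is Haar distributed. Drawing such a $W_0$ requires no knowledge of $Y$.

\subsection{Closed-form solution}
Let $\gamma_i(t)=2\int_0^te^{2\sigma_is}\,ds$ and $G=\diag\{\gamma_i\}$. By \cite[Proposition~1]{mv} (see also~\cite{yan}),
$W(t)=e^{\Sigma t}W_0(I+GW_0)^{-1}e^{\Sigma t}$. Since $e^{2\Sigma t}=I+\Sigma G$, for $t>0$ this reads
\begin{equation}
W=Y_t^{1/2}\,\Pi\,Y_t^{1/2},\qquad \Pi=L(I+L)^{-1},\label{eq_sol}
\end{equation}
where $L=G^{1/2}W_0G^{1/2}$ and $Y_t=\diag\{y_i\}$ with $y_i=\sigma_i+1/\gamma_i$. We denote the eigenvalues of $L$ by $\lambda_i$.

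The integral defining $\gamma_i$ gives
\begin{equation}
t\leq\frac{\partial\log\gamma_i}{\partial\sigma_i}\leq2t\leq\gamma_i,\qquad
\frac{\partial\log\gamma_i}{\partial t}=2y_i\geq2\sigma_i.\label{eq_scalar}
\end{equation}
Hence $\|Y_t-Y\|\leq1/(2t)$, and $y_i$ is a non-decreasing $1$-Lipschitz function of $\sigma_i$. For $\Gamma_{ij}=\log(\gamma_i/\gamma_j)$ we obtain
\begin{equation}
|\Gamma_{ij}|\geq t|\sigma_i-\sigma_j|,\qquad|\dot\Gamma_{ij}|\leq2|\sigma_i-\sigma_j|.\label{eq_Gamma}
\end{equation}

Suppose that a positive diagonal $G$ depends analytically on a parameter, and let $k\leq r$. By first-order perturbation theory~\cite[Ch.~II]{kato}, $\lambda_k$ is continuous, and outside a discrete set
\begin{equation}
(\log\lambda_k)'=\sum\nolimits_iu_i^2\,(\log\gamma_i)'\label{eq_HF}
\end{equation}
for some unit eigenvector $u$ of $L$ belonging to $\lambda_k$. In particular, $\lambda_k(t)$ increases from $0$ to $\infty$. For $\sigma_k>0$, the \emph{nominal time} of component $k$ is
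\[
t_k=\frac1{2\sigma_k}\log\Big(1+\frac{\sigma_k}{d_k}\Big),\quad\text{so that }\gamma_k(t_k)d_k=1.
\]

\subsection{Learning a rank without a gap}
The best rank-$k$ approximation $\hat Y_k$ is discontinuous in $Y$ where the gap closes. We therefore allow a backward error.

\begin{definition}\label{def_learn}
Fix $0<\eps\leq1$. Rank $k$ is \emph{learned at time $t$} if there is a symmetric $Y'$ with the same eigenvalues as $Y$, and a best rank-$k$ approximation $\hat Y_k'$ of $Y'$, such that
\[
\|Y'-Y\|\leq\eps\sigma_k,\qquad\|W(t)-\hat Y'_k\|\leq\eps\sigma_k.
\]
Rank $k$ is \emph{skipped} if it is learned at no time.
\end{definition}

At such a time, the top $k$ eigenvalues of $W$ are within $\eps\sigma_k$ of those of $Y$, the others are at most $\eps\sigma_k$, and $\|Y-W\|\leq\sigma_{k+1}+2\eps\sigma_k$. The next result shows why we cannot insist on $Y'=Y$.

\begin{proposition}\label{prop_two}
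Let $\eps\leq1/16$ and $0<\Delta\leq1$. Consider one $2\times2$ matrix $W_0\succ0$ and the two targets $\diag\{1+\Delta,1\}$ and $\diag\{1,1+\Delta\}$.

(a) If for both targets $\|W(t)-\hat Y_1\|\leq\eps$ at some time, then $d_2\leq(3\eps)^{1+2/\Delta}$.

(b) If $\Delta=8\eps$ and rank $1$ is learned for both targets, then $d_2\leq9^{-1/(8\eps)}$.
\end{proposition}
\begin{proof}
By symmetry, assume $(W_0^{-1})_{11}\geq(W_0^{-1})_{22}$ and take the first target. By \eqref{eq_flow}, $a_i=(W^{-1})_{ii}-1/\sigma_i$ satisfies $\dot a_i=-2\sigma_ia_i$, and $a_1(0)\geq a_2(0)$. So whenever $a_2(t)>0$,
\begin{equation}
1/d_2\geq a_2(0)=a_2(t)e^{2t}\geq a_2(t)\big(a_2(t)/a_1(t)\big)^{1/\Delta}.\label{eq_two}
\end{equation}
In case (a), $a_2+1\geq1/W_{22}\geq1/\eps$. Hence $a_2\geq3/(4\eps)$ and
\begin{align*}
a_1&=\frac1{W_{11}}-\frac1{\sigma_1}+\frac{W_{12}^2}{W_{11}^2}(a_2+1)\\
&\leq\tfrac43\eps+\tfrac{16}9\eps^2(a_2+1)\leq9\eps^2a_2.
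\end{align*}
In case (b), $Y'=I+\Delta qq^\top$ for a unit vector $q$ with $\Delta|q_2|\leq\eps\sigma_1$, so $|q_2|\leq3/16$. Then $W_{22}\leq\sigma_1/10$ and $W_{11}\geq9\sigma_1/10$. It follows that $a_2\geq1$ and $(a_1+1)/(a_2+1)=W_{22}/W_{11}\leq1/9$, so $a_1\leq a_2/9$. Both claims now follow from \eqref{eq_two}.
\end{proof}

For these targets, \cite[Theorem~4]{mv} applies to $W_0=(\eps/32)^{1+2/\Delta}I$. By (a), no shape improves this exponent. Letting $\Delta\to0$ also shows that no distribution of $W_0$ can approach both $\hat Y_1$ and $\hat Y_2$ with probability $2/3$ for every target.

\subsection{Additional settings}
We replace the conditioning parameter of~\cite{mv} by one that depends only on the orientation. For $N\geq n$, call $O$ \emph{$N$-transversal} if $\|O_{[k]}^{-1}\|\leq N/2$ for all $k$. Throughout, $\ell=\log N$. For Haar $O$,
\begin{equation}
\Prob(O\text{ is not $N$-transversal})\leq2n^3/N.\label{eq_trans}
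\end{equation}
Indeed, $\|O_{[k]}^{-1}\|_F^2$ is the sum of the inverse squared distances from each column of $O_{[k]}$ to the span of the others. Condition on $k-1$ of the first $k$ columns of $O$, and choose a unit $\nu\in\mathbb R^k\times\{0\}$ orthogonal to them. The remaining column $o$ is uniform on the unit sphere of a subspace containing $\nu$, so $\Prob(|\nu^\top o|\leq x)\leq x\sqrt n$. The distance in question is at least $|\nu^\top o|$. Take $x=2\sqrt k/N$ and sum over the columns and over $k$.

\section{Main results: Incremental Learning without Spectral Gaps}\label{sec_main}
We first show that a transversal initialization behaves like a spectral one in which $d_k$ is paired with $\sigma_k$. We then find how small the ratios must be, and deduce the optimal training time.

\subsection{Incremental learning under graded initialization}
\begin{lemma}\label{lem_loc}
Let $O$ be $N$-transversal, let $\gamma_1\geq\dots\geq\gamma_n>0$ be arbitrary, and let $k\leq r$. Then
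\begin{equation}
N^{-2}\leq\lambda_k/(\gamma_kd_k)\leq N^2.\label{eq_eig}
\end{equation}
Every unit eigenvector $u$ of $L$ belonging to $\lambda_k$ satisfies
\begin{equation}
|u_i|\leq N^2e^{-|\Gamma_{ik}|/2},\qquad\sum\nolimits_iu_i^2e^{|\Gamma_{ik}|}\leq N^5.\label{eq_vec}
\end{equation}
\end{lemma}
\begin{proof}
Rescale so that $\gamma_k=d_k=1$, and write $L=BB^\top$ with $B=G^{1/2}OD^{1/2}$. The least singular value of $B_{[k]}$ is at least $2/N$, which gives the lower bound in \eqref{eq_eig}. The Schur complement $Z$ of $O_{[k-1]}$ in $O$ has norm at most $1+N/2\leq N$, and $O-\diag\{0,Z\}$ has rank $k-1$. So $B$ is within $N$ of a matrix of rank at most $k-1$, which gives the upper bound.

Put $v=G^{-1/2}u$, $w=G^{1/2}u$, $\tilde v=O^\top v$ and $\tilde w=O^\top w$. Then $\|v_{\leq k}\|\leq1$ and $\|w_{>k}\|\leq1$. The eigenvalue equation is $D\tilde w=\lambda_k\tilde v$, and $\tilde v^\top\tilde w=1$, so $\sum_jd_j\tilde w_j^2=\lambda_k$. Therefore
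\[
\|\tilde w_{\leq k}\|\leq\lambda_k^{1/2}\leq N,\qquad\|\tilde v_{>k}\|\leq\lambda_k^{-1/2}\leq N.
\]
Solve the first $k$ equations of $v=O\tilde v$ for $\tilde v_{\leq k}$, and the first $k$ equations of $\tilde w=O^\top w$ for $w_{\leq k}$. Both solutions have norm at most $N(N+1)/2$. As $N\geq2$, we get $\|v\|,\|w\|\leq N^2$, which implies \eqref{eq_vec}.
\end{proof}

\begin{theorem}[Incremental learning under any transversal shape]\label{thm_det}
Let $O$ be $N$-transversal. For every $t>0$ there is an orthogonal $Q$ such that
\begin{align}
\|Y-Q\Sigma Q^\top\|&\leq28\ell/t,\label{eq_back}\\
\Big\|W(t)-Q\,\diag\Big\{\frac{\sigma_i\lambda_i}{1+\lambda_i}\Big\}Q^\top\Big\|&\leq43\ell/t.\label{eq_forw}
\end{align}
In particular, rank $k\leq r$ is learned at time $t$ whenever
\begin{equation}
\lambda_k(t)\geq4/\eps,\quad\lambda_{k+1}(t)\leq\eps/4,\quad\sigma_kt\geq86\ell/\eps.\label{eq_suff}
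\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq_Gamma} and \eqref{eq_vec}, we can write $L=Q\,\diag\{\lambda_i\}Q^\top$ with $|Q_{ij}|\leq N^2e^{-t|\sigma_i-\sigma_j|/2}$. If $r<n$, apply this to $D+xI$ and pass to a subsequential limit as $x\downarrow0$. Hence both $X=Q$ and $X=\Pi$ satisfy
\[
\|X\|\leq1,\qquad|X_{ij}|\leq N^5e^{-t|\sigma_i-\sigma_j|/2}.
\]

\noindent\textbf{Two commutator bounds}: Put $b=14\ell/t$. We claim that
\begin{equation}
\begin{aligned}
\big\|[(\sigma_i-\sigma_j)Q_{ij}]\big\|&\leq2b,\\
\big\|[(\sqrt{y_i}-\sqrt{y_j})^2\,\Pi_{ij}]\big\|&\leq2b.
\end{aligned}\label{eq_comm}
\end{equation}
We follow the classical proof of Bernstein's inequality. Let $\phi_a$ be the $4a$-periodic triangle wave with $\phi_a(x)=x$ on $[-a,a]$. Its Fourier coefficients have absolute sum $a$. Multiplying the entries of a matrix by $e^{\mathrm i\omega(x_i-x_j)}$ is a unitary conjugation. So multiplying them by $\phi_a(x_i-x_j)$ multiplies the norm by at most $a$.

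Replace the multipliers in \eqref{eq_comm} by $\phi_b(\sigma_i-\sigma_j)$ and $\phi_{\sqrt b}(\sqrt{y_i}-\sqrt{y_j})^2$. The resulting matrices have norm at most $b$. Since $(\sqrt{y_i}-\sqrt{y_j})^2\leq|\sigma_i-\sigma_j|$, only entries with $x=|\sigma_i-\sigma_j|>b$ have changed. Each has changed by at most $2xN^5e^{-tx/2}\leq2b/N^2\leq b/n$. This proves \eqref{eq_comm}.

\noindent\textbf{Comparison with a spectral solution}: The first bound in \eqref{eq_comm} is \eqref{eq_back}. By \eqref{eq_sol}, the second says that $W$ is within $b$ of $(Y_t\Pi+\Pi Y_t)/2$. The matrix $Y'=Q\Sigma Q^\top$ commutes with $\Pi$, and $\|Y_t-Y'\|\leq2b+1/(2t)$. Thus $\|W-Y'\Pi\|\leq3b+1/(2t)$, which gives \eqref{eq_forw}.

\noindent\textbf{Learning rank $k$}: Under \eqref{eq_suff}, the errors in \eqref{eq_back} and \eqref{eq_forw} are at most $\eps\sigma_k/2$. For $i>k$ we have $\sigma_i\lambda_i\leq\eps\sigma_k/4$. It remains to show that $\sigma_i/\lambda_i\leq\eps\sigma_k/2$ for $i\leq k$. This is clear if $x=\sigma_i/\sigma_k\leq2$. Otherwise, \eqref{eq_Gamma}, \eqref{eq_eig} and $\sigma_kt\geq4\ell+1$ give
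\[
\lambda_i/\lambda_k\geq N^{-4}e^{\sigma_kt(x-1)}\geq e^{x-1}\geq x.\qedhere
\]
\end{proof}

By \eqref{eq_eig}, if $\log(\sigma_k/d_k)\geq172\ell/\eps$, then rank $k$ is learned throughout the explicit interval
\[
\mathcal I_k=\Big\{t:\ \gamma_k(t)d_k\geq\frac{4N^2}\eps,\ \ \gamma_{k+1}(t)d_{k+1}\leq\frac\eps{4N^2}\Big\}.
\]
The second condition is void for $k=r$. The interval is non-empty as soon as $\rho_k\leq\eps/(4N^2)$, even if $\Delta_k=0$.

\subsection{Incremental learning under random orientation}
The factor $N^2$ above is wasteful. The next lemma shows that a gap in $D$ passes to $L$ with no loss in the dimension.

We use two elementary facts. If $\theta$ is a uniform angle, then $\Prob(|\sin\theta|\leq x)\leq x$. Next, suppose that $\xi_a\geq0$ satisfy $\Prob(\xi_a\geq z)\leq1/z$ for all $z>0$. Then the usual summation of weak-type bounds~\cite{stw} gives, for weights $w_a\geq0$,
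\begin{equation}
\begin{aligned}
\Prob\Big(\sum_aw_a^2\xi_a^2\geq x^2\Big)&\leq\sum_a\mathbb E\min\Big\{1,\frac{w_a^2\xi_a^2}{x^2}\Big\}\\
&\leq\frac2x\sum_aw_a.
\end{aligned}\label{eq_weak}
\end{equation}
No independence is needed here.

\begin{lemma}\label{lem_gap}
Let $O$ be Haar, let $G\succ0$ be fixed, and suppose that all $\rho_j\leq1/2$. For $k<r$ and $x>0$,
\[
\Prob(\lambda_{k+1}/\lambda_k\geq x^2)\leq8\rho_k/x.
\]
\end{lemma}
\begin{proof}
Let $o_j$ be the columns of $O$ and $a_j=G^{1/2}o_j$, so that $L=\sum_jd_ja_ja_j^\top$. For every $j$, let $h_j$ be the distance from $a_j$ to the span of $\{a_l:l\leq k,\ l\neq j\}$. The min-max principle gives $\lambda_{k+1}\leq\sum_{j>k}d_jh_j^2$. Keeping the first $k$ terms of $L$ and taking the trace of their inverse Gram matrix gives $1/\lambda_k\leq\sum_{i\leq k}1/(d_ih_i^2)$. Hence
\[
\frac{\lambda_{k+1}}{\lambda_k}\leq\sum_{i\leq k<j}\frac{d_j}{d_i}\Big(\frac{h_j}{h_i}\Big)^2.
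\]
Fix $i\leq k<j$ and condition on all other columns. Then $(o_i,o_j)$ is a uniform orthonormal basis of a fixed plane. On this plane, consider $G^{1/2}$ followed by the projection orthogonal to $\{a_l:l\leq k,\ l\neq i\}$, and let $s_1,s_2$ be its singular values. Comparing areas gives $h_ih_j=s_1s_2$. For a uniform angle $\theta$,
\[
h_i^2=s_1^2\cos^2\theta+s_2^2\sin^2\theta\geq s_1s_2|\sin2\theta|.
\]
So $h_j/h_i\leq1/|\sin2\theta|$. Now apply \eqref{eq_weak}, noting that $\sum_{i\leq k<j}\sqrt{d_j/d_i}\leq4\rho_k$.
\end{proof}

The time at which we need this gap depends on $O$. We handle this by showing that the gap barely changes near $t_k$.

\begin{theorem}[Incremental learning under random orientation]\label{thm_upper}
Let $\eps,\delta\in(0,1]$, $N=2n^3/(\eps\delta)$ and $T=400\ell(\ell+1/\eps)$. Let $W_0$ be uniformly oriented with all $\rho_j\leq1/2$. Let $K\leq r$, and let $Y\succeq0$ be any target with $\sigma_K\geq\alpha e^T$. With probability at least
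\[
1-\delta-\frac{64}\eps\sum_{k\leq K}\rho_k,
\]
the ranks $1,\dots,K$ are learned at times $\tau_1\leq\dots\leq\tau_K$ that satisfy $|\tau_k-t_k|\leq3\ell/(2\sigma_k)$.
\end{theorem}
\begin{proof}
By \eqref{eq_trans}, $O$ is $N$-transversal outside an event of probability at most $\delta$. Consider such an $O$, and define $\tau_k$ by $\lambda_k(\tau_k)=4/\eps$. These times are ordered. By \eqref{eq_eig}, $|\log(\gamma_k(\tau_k)d_k)|\leq3\ell$, so \eqref{eq_scalar} gives the stated bound on $|\tau_k-t_k|$. Since $2\sigma_kt_k\geq T$, every $t$ between $t_k$ and $\tau_k$ satisfies $\sigma_kt\geq T/4\geq86\ell/\eps$.

For $k=r$, this already verifies \eqref{eq_suff}. For $k<r$, we must show that $g=\log(\lambda_k/\lambda_{k+1})$ is at least $2\log(4/\eps)$ at time $\tau_k$.

\noindent\textbf{Large gap}: If $\Delta_k\geq\sigma_k/(6\ell)$, then by \eqref{eq_Gamma} and \eqref{eq_eig},
\[
g(\tau_k)\geq\tau_k\Delta_k-4\ell\geq\frac T{24\ell}-4\ell\geq2\ell\geq2\log\frac4\eps.
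\]

\noindent\textbf{Small gap}: Suppose that $\Delta_k<\sigma_k/(6\ell)$. For $j\leq r$, \eqref{eq_Gamma}, \eqref{eq_HF}, \eqref{eq_vec} and Jensen's inequality give
\[
\Big|\frac d{dt}\log\frac{\lambda_j}{\gamma_j}\Big|\leq\frac2t\sum_iu_i^2|\Gamma_{ij}|\leq\frac{10\ell}t.
\]
So $|\dot g|\leq2\Delta_k+20\ell/t$, and
\[
|g(\tau_k)-g(t_k)|\leq\tfrac12+120\ell^2/T\leq1.
\]
A failure at $\tau_k$ therefore forces $\lambda_{k+1}/\lambda_k\geq(\eps/8)^2$ at the deterministic time $t_k$. By Lemma~\ref{lem_gap}, this event has probability at most $64\rho_k/\eps$. A union bound finishes the proof.
\end{proof}

The hypotheses involve neither the gaps of $Y$ nor $\|Y\|$. By Proposition~\ref{prop_two}(b), the term of order $1/\eps$ in $T$ cannot be dropped.

\subsection{A matching lower bound on the shape}
For $Y=I$ we have $\lambda_k=\gamma_1d_k$, and ratios equal to $\eps/2$ already separate all components. Theorem~\ref{thm_upper} asks for much more, namely that the \emph{sum} of the ratios be of order $\eps$. We now show that this is necessary.

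The obstruction is two-dimensional. With small probability, the initialization favors the slower of two neighboring target directions. If their gap has the right size, the faster one catches up just as both are being learned, and a rank is skipped. A target can offer many independent chances for this to happen.

In this subsection, we assume
\begin{equation}
I\preceq Y\preceq(1+\eps)I,\qquad\alpha\leq\eps\leq1/6,\label{eq_class}
\end{equation}
and put $\eta=3\eps$. If rank $k$ is learned at time $t$, then $t>0$ and
\begin{equation}
\lambda_k(t)\geq1/\eta,\qquad\lambda_{k+1}(t)\leq\eta.\label{eq_nec}
\end{equation}
To see this, let $\pi_j=\lambda_j/(1+\lambda_j)$. By \eqref{eq_sol}, the $j$th eigenvalue of $W$ lies in $[\pi_j,y_1\pi_j]$. Thus $\pi_{k+1}\leq\eps(1+\eps)$, which gives the second bound. Since $\lambda_k\leq\gamma_1\alpha$, we have $y_1\leq1+\eps+\eps/\lambda_k$. Then $y_1\pi_k\geq1-\eps$ gives $\lambda_k\geq(1-2\eps)/(2\eps)\geq1/\eta$.

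For $k<r$, let $C_k$ be the $2\times2$ Schur complement of $(W_0)_{[k-1]}$ in $(W_0)_{[k+1]}$. It is positive definite when $O_{[k+1]}$ is invertible. Put $\hat\rho_k=\cond(C_k)^{-1/2}$.

This matrix governs the pair $(k,k+1)$ when the pair is far from the other components. Split a positive diagonal $G$ into blocks $G_-,G_0,G_+$, with $G_0$ on the coordinates $k,k+1$, and replace it by $G(z)=\diag\{zG_-,G_0,G_+/z\}$. As $z\to\infty$,
\begin{equation}
(\lambda_k,\lambda_{k+1})\to\text{the eigenvalues of }G_0^{1/2}C_kG_0^{1/2}.\label{eq_limit}
\end{equation}
Indeed, $W_0=F\,\diag\{C_-,C_k,C_+\}F^\top$ with $C_-\succ0$ and $F$ block unit lower triangular, and $G(z)^{1/2}FG(z)^{-1/2}\to I$.

\begin{lemma}\label{lem_schur}
There is an absolute constant $A\geq1$ such that, if $O$ is Haar, all $\rho_j\leq1/2$ and $k<r$, then
\[
\Prob(\rho_k/A\leq\hat\rho_k\leq A\rho_k)\geq7/8.
\]
\end{lemma}
\begin{proof}
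Lemma~\ref{lem_gap} and \eqref{eq_limit} with $G=I$ give $\Prob(\hat\rho_k>A\rho_k)\leq8/A$. It remains to bound $\cond(C_k)$ from above.

\noindent\textbf{Reduction to a Schur complement of $O$}: Index the Schur complement of $O_{[k-1]}$ in $O$ by $k,\dots,n$. Let $p_j\in\mathbb R^2$ consist of the first two entries of its column $j$, and let $H=[p_k\ p_{k+1}]$. For $i\leq k+1$, let $q_i$ consist of the last two entries of row $i$ of $O_{[k+1]}^{-1}$. Then $q_k,q_{k+1}$ are the rows of $H^{-1}$. We have
\[
\|C_k\|\leq\sum_{j\geq k}d_j\|p_j\|^2,\qquad\|C_k^{-1}\|\leq\sum_{i\leq k+1}\frac{\|q_i\|^2}{d_i}.
\]
For the first bound, $v^\top C_kv$ is the minimum of $w^\top W_0w$ over vectors $w=(w_-,v,0)$. Choosing $w_-$ so that $(O^\top w)_{\leq k-1}=0$ gives $(O^\top w)_j=v^\top p_j$ for $j\geq k$. For the second bound, $C_k^{-1}$ is the trailing block of the inverse of $(W_0)_{[k+1]}$, and $(W_0)_{[k+1]}\succeq O_{[k+1]}D_{[k+1]}O_{[k+1]}^\top$.

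Rotating columns $k$ and $j>k$ of $O$ multiplies $[p_k\ p_j]$ on the right by the same rotation. So $\|p_j\|/\|p_k\|\leq1/|\cos\theta|$, where $\theta$ is the uniform angle of a top right singular vector of that matrix. Rotating columns $i$ and $k+1$ gives the same bound for $\|q_i\|/\|q_{k+1}\|$. Apply \eqref{eq_weak} to each sum. With probability at least $1-8/x$,
\[
\cond(C_k)\leq x^4\frac{d_k}{d_{k+1}}\|p_k\|^2\|q_{k+1}\|^2\leq\frac{x^4\cond(H)^2}{\rho_k^2}.
\]

\noindent\textbf{Conditioning of $H$}: Let the columns of $X\in\mathbb R^{(k+1)\times2}$ be a uniformly chosen orthonormal basis of the kernel of the top left $(k-1)\times(k+1)$ block of $O$. Pad $X$ with zeros to $n$ rows. Let $B_1$ and $B_2$ be rows $k,k+1$ of $OX$ and of $X$, respectively. Then $H=B_1B_2^{-1}$.

By right invariance of $O$, the matrix $X$ is a uniform orthonormal $2$-frame in $\mathbb R^{k+1}$. By left invariance, rows $k,\dots,n$ of $OX$ form a uniform $2$-frame in $\mathbb R^{n-k+1}$. A $2\times2$ block of a uniform $2$-frame in $\mathbb R^m$ is almost surely invertible. Multiplied by $\sqrt m$, it converges in law to a standard Gaussian matrix as $m\to\infty$. So the laws of its condition number, over all $m\geq2$, form a tight family. The same then holds for $\cond(H)\leq\cond(B_1)\cond(B_2)$, over all $n$ and $k$. Choose $x$ large, and then $A$ large.
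\end{proof}

Set $\eps_0=1/(150A)$. Given $N\geq\max\{n,1/\eps\}$, call an index $k<r$ \emph{resonant} if $s_k=\sqrt{\gamma_k(t_k)/\gamma_{k+1}(t_k)}$ satisfies
\begin{equation}
60A\eta/\rho_k\leq s_k\leq60eA\eta/\rho_k,\label{eq_R1}
\end{equation}
and in addition
\begin{equation}
t_k\geq3\ell,\quad\Delta_k\leq\frac1{3\ell},\quad t_k\min\{\Delta_{k-1},\Delta_{k+1}\}\geq10\ell.\label{eq_R2}
\end{equation}

\begin{lemma}\label{lem_res}
Assume \eqref{eq_class} with $\eps\leq\eps_0$. Let $O$ be Haar, and suppose that all $\rho_j\leq\eta$. Let $\mathcal K$ be a set of resonant indices, no two of them consecutive. Then some rank in $\mathcal K$ is skipped with probability at least
\[
\frac34\Big(1-\exp\Big(-\frac c\eps\sum_{k\in\mathcal K}\rho_k\Big)\Big)-\frac{2n^3}N.
\]
\end{lemma}
\begin{proof}
Call $k$ \emph{typical} if $\rho_k/A\leq\hat\rho_k\leq A\rho_k$. In that case $\hat\rho_k<1$, and we let $\theta_k$ be the angle between the top eigenvector of $C_k$ and the second coordinate axis.

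\noindent\textbf{One pair}: Suppose that $O$ is $N$-transversal, that $k\in\mathcal K$ is typical, and that $|\sin\theta_k|\leq1/s_k$. We show that rank $k$ is skipped. If it is not, define $\tau$ by $\lambda_k(\tau)=1/\eta$. By \eqref{eq_nec} and monotonicity,
\begin{equation}
\sqrt{\lambda_k(\tau)/\lambda_{k+1}(\tau)}\geq1/\eta.\label{eq_contra}
\end{equation}
As before, \eqref{eq_scalar} and \eqref{eq_eig} give $|\tau-t_k|\leq3\ell/2$, so $\tau\geq t_k/2$. By \eqref{eq_Gamma} and \eqref{eq_R2}, at time $\tau$ we have
\[
s:=\sqrt{\frac{\gamma_k}{\gamma_{k+1}}}\in\Big[\frac{s_k}2,2s_k\Big],\qquad e^{|\Gamma_{ij}|}\geq N^5
\]
for all $j\in\{k,k+1\}$ and $i\notin\{k,k+1\}$.

Deform this $G$ into $G(z)$, $z\geq1$. By \eqref{eq_vec}, a unit eigenvector belonging to $\lambda_j$ has squared mass at most $1/z$ outside the coordinates $k,k+1$. So \eqref{eq_HF} gives $|d\log\lambda_j/dz|\leq z^{-2}$. Each of the two eigenvalues is therefore within a factor $e$ of its limit in \eqref{eq_limit}.

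A positive definite $2\times2$ matrix satisfies $\sqrt{\cond}\leq\mathrm{tr}/\sqrt{\det}$. The diagonal entries of $C_k/\|C_k\|$ are at most $\sin^2\theta_k+\hat\rho_k^2$ and $1$. Hence
\[
\sqrt{\frac{\lambda_k(\tau)}{\lambda_{k+1}(\tau)}}\leq e\,\frac{s^2(\sin^2\theta_k+\hat\rho_k^2)+1}{s\hat\rho_k}\leq e\Big(\frac5{s\hat\rho_k}+s\hat\rho_k\Big).
\]
By \eqref{eq_R1} and $\eps\leq\eps_0$, we have $30\eta\leq s\hat\rho_k\leq330A^2\eta\leq1/(6\eta)$. The right side above is thus at most $e/(3\eta)$, which contradicts \eqref{eq_contra}.

\noindent\textbf{Many pairs}: The coordinate planes $(k,k+1)$, $k\in\mathcal K$, are mutually orthogonal. Conjugating $W_0$ by independent uniform rotations of these planes preserves its law. The rotation of plane $k$ conjugates $C_k$ and leaves the other $C_j$, $j\in\mathcal K$, unchanged. So, conditionally on $(\hat\rho_k)_{k\in\mathcal K}$, the angles of the typical indices are independent and uniform. Each event $|\sin\theta_k|\leq1/s_k$ has probability at least $2/(\pi s_k)\geq c\rho_k/\eps$.

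By Lemma~\ref{lem_schur} and Markov's inequality, with probability at least $3/4$ the typical indices carry at least half of $\sum_{k\in\mathcal K}\rho_k$. Subtracting the probability in \eqref{eq_trans} completes the proof.
\end{proof}

\begin{theorem}[Sharp criterion on the shape]\label{thm_shape}
Let $\eps\leq\eps_0$. Fix $n$, $r$ and the ratios, and put $R=\sum_{k<r}\rho_k$. For a uniformly oriented $W_0$ of scale $\alpha$, let $p(\alpha)$ be the supremum, over targets with $\sigma_r\geq1$, of the probability that some rank $k\leq r$ is skipped. Then
\[
\tfrac34\big(1-e^{-cR/\eps}\big)\leq\liminf_{\alpha\to0}p(\alpha)\leq\limsup_{\alpha\to0}p(\alpha)\leq\frac{64R}\eps.
\]
The lower bound holds for every distribution of the eigenvectors of $W_0$ that is independent of the target. It uses only targets with $I\preceq Y\preceq(1+\eps)I$.
\end{theorem}
\begin{proof}
The upper bound is trivial if some $\rho_j>1/2$. Otherwise it follows from Theorem~\ref{thm_upper}, since $\delta$ is arbitrary.

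For the lower bound, rotate the target by an independent Haar matrix. This makes $O$ Haar, and some fixed rotation is at least as hard as the average. If some $\rho_k>\eta$, then by \eqref{eq_nec} rank $k$ is always skipped for $Y=I$.

Otherwise, let $\mathcal K$ be the odd or the even indices below $r$, whichever carry at least half of $R$. Fix numbers $1+\eps>b_1>\dots>b_n>1$. Set $\sigma_j=b_j$, except that $\sigma_{k+1}=b_k-\Delta_k$ for $k\in\mathcal K$, with $\Delta_k$ chosen to satisfy \eqref{eq_R1}. As $\alpha\to0$ we have $t_k\to\infty$, and \eqref{eq_scalar} shows that such a $\Delta_k$ exists and tends to $0$. The neighboring gaps stay bounded below, so \eqref{eq_R2} eventually holds for any fixed $N$. Apply Lemma~\ref{lem_res}, and then let $N\to\infty$.
\end{proof}

A failure probability of at most $\delta\leq1/2$ at small scales thus forces $R=O(\eps\delta)$. By the inequality of arithmetic and geometric means, for $r\geq2$,
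\[
\frac{d_1}{d_r}=\prod_{k<r}\rho_k^{-2}\geq\Big(\frac{r-1}R\Big)^{2(r-1)}\geq\Big(\frac{cr}{\eps\delta}\Big)^{2(r-1)}.
\]
The geometric shape $\rho_k=\eps\delta/(128r)$ attains this bound up to the value of $c$.

\subsection{Optimal training time}
The hard targets above are tuned to the eigenvalues of $W_0$. One might hope to evade them by drawing these eigenvalues at random. To leading order, this saves no time.

\begin{theorem}[Optimal time of gap-free incremental learning]\label{thm_time}
Fix $0<\eps\leq\eps_0$ and $0<\delta\leq1/3$. Call $\mathcal T$ achievable in dimension $n$ if some distribution on $\{W_0:0\preceq W_0\preceq\eps I\}$ has the following property. For every $Y\succeq I$, with probability at least $1-\delta$, each of the ranks $1,\dots,n$ is learned at some time in $[0,\mathcal T]$. As $n\to\infty$, the infimum of the achievable times is
\[
(1+o(1))\,n\log n.
\]
The same holds if the targets are restricted to $I\preceq Y\preceq(1+\eps)I$.
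\end{theorem}
\begin{proof}
\textbf{Upper bound}: Apply Theorem~\ref{thm_upper} with $\delta/2$ in place of $\delta$, with $K=r=n$, $\alpha=e^{-T}$, and $\rho_k=\eps\delta/(128n)$ for $k<n$. Since $\sigma_n\geq1$ and $T=O(\log^2n)$,
\[
\tau_n\leq\tfrac12\log(1+1/d_n)+\tfrac32\ell=n\log n+O(n).
\]

\noindent\textbf{A fast initialization has many large ratios}: Fix $\beta\in(0,1)$, and suppose that $\mathcal T=(1-\beta)n\log n$ is achievable for the restricted targets, with $n$ large. Apply \eqref{eq_nec} to $Y=I$. With probability at least $1-\delta$, the spectrum $D$ satisfies
\begin{equation}
\rho_j\leq\eta\ \text{ for all }j,\qquad d_n\geq e^{-2\mathcal T}.\label{eq_adm}
\end{equation}
Fix such a $D$. Since $\sum_{j<n}\log(1/\rho_j)\leq\mathcal T$, at most $(1-\beta/2)n$ of these ratios are below $n^{-1+\beta/2}$. Call $k$ \emph{weak} if $\beta n/4\leq k<n$ and $\rho_k\geq n^{-1+\beta/2}$. There are at least $\beta n/4-1$ weak indices. For each of them and any $\sigma_k\in[1,2]$, the bounds $e^{-2\mathcal T}\leq d_k\leq4^{1-k}$ give
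\begin{equation}
\beta n/20\leq t_k\leq n\log n.\label{eq_tk}
\end{equation}

\noindent\textbf{A random target}: We draw a target independently of $W_0$. Put $m=\lceil n^{\beta/4}\rceil$ and $w=\eps m/(4n)$. Split the first $m\lfloor n/m\rfloor$ indices into consecutive blocks of length $m$, and give the $j$th block the level $b_j=1+\eps-(4j-3)w$.

Independently in each block, choose $k$ uniformly among its first $m-1$ indices, and choose $\Delta_k$ uniformly in $[0,n^{-1}\log^2n]$. Set $\sigma_k=b_j$ and $\sigma_{k+1}=b_j-\Delta_k$. Earlier indices of the block get the value $b_j+w$, and later ones get $b_j-2w$. Indices outside all blocks get the value $1$. Finally, rotate the target by a Haar matrix.

For large $n$ we have $\Delta_k\leq w$. So the eigenvalues are ordered and lie in $[1,1+\eps]$, and each chosen $k$ has $\min\{\Delta_{k-1},\Delta_{k+1}\}\geq w$. No two chosen indices are consecutive.

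\noindent\textbf{Counting resonances}: Take $N=n^4$. By \eqref{eq_tk}, every chosen weak index satisfies \eqref{eq_R2}. Condition \eqref{eq_R1} asks that $\log s_k$ lie in a unit interval, which is contained in $[0,\log n]$ for large $n$. By \eqref{eq_scalar}, $\log s_k$ is a function of $\Delta_k$ that vanishes at $0$ and has slope in $[t_k/2,t_k]$. By \eqref{eq_tk}, condition \eqref{eq_R1} therefore holds on a subinterval of $[0,n^{-1}\log^2n]$ of length at least $1/(n\log n)$. So a chosen weak index is resonant with probability at least $\log^{-3}n$.

Let $\mathcal K$ be the set of chosen indices that are weak and resonant. At least $\beta n/5$ weak indices are eligible to be chosen, so
\[
\mathbb E|\mathcal K|\geq\frac{\beta n}{5m\log^3n}\to\infty.
\]
The blocks are independent. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\sum_{k\in\mathcal K}\rho_k\geq\frac{\beta n^{\beta/2}}{10m\log^3n}\to\infty.
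\]
By Lemma~\ref{lem_res}, a rank is skipped with probability at least $3/4-o(1)$, uniformly over all $D$ satisfying \eqref{eq_adm}. After averaging over $D$, this probability is at least $(1-\delta)(3/4-o(1))\geq1/2-o(1)>\delta$. Some fixed target is at least as hard, which is a contradiction.
\end{proof}

\subsection{Remarks on other settings}
\subsubsection{Targets with gaps}
A target with $n$ distinct eigenvalues in $[1,2]$ has a gap of at most $1/(n-1)$. So the last interval in~\cite[Theorem~4]{mv} starts at a time of order at least $n$, and arbitrarily later as the gaps shrink. The geometric shape handles every such target within a logarithmic factor of that best case.

\subsubsection{Rank-deficient initialization}
Theorems~\ref{thm_det}, \ref{thm_upper} and~\ref{thm_shape} allow $r<n$, a case left open in~\cite{mv}. With the geometric shape, the first $r$ ranks of any target with $\sigma_r\geq1$ are learned, in the sense of Definition~\ref{def_learn}, by time $r\log(128r/(\eps\delta))+O(\ell^2+\ell/\eps)$.

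\subsubsection{Other notions of a stage}
The lower bounds in Theorems~\ref{thm_shape} and~\ref{thm_time} use only that the $k$th eigenvalue of $W$ is at least $(1-\eps)\sigma_k$ while the next is at most $\eps\sigma_k$. They therefore apply to any notion of incremental learning with this property, including that of~\cite{mv}.

\section{Conclusion}\label{sec_conc}
Incremental learning in symmetric matrix factorization does not need distinct singular values once a small backward error is allowed. The separation can come from the shape of the initialization. The sum $\sum_k\sqrt{d_{k+1}/d_k}$ decides whether a randomly oriented shape works for all targets, and geometric decay gives the optimal training time of $(1+o(1))\,n\log n$.

Two questions remain. Our perturbed target $Y'$ may depend on the rank $k$, and we do not know whether one $Y'$ can serve all ranks in the same training time. Our proofs also rely on the closed-form solution, so they do not cover gradient descent with a fixed step or unbalanced asymmetric factorization.

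\end{document}
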